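\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\fm}{\mathfrak m}
\newcommand{\op}{\mathrm{op}}

\title{Nonexistence of scores for the stochastic Navier--Stokes equations
with a generic smooth force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathwise formulas for the score of a random system can be uniform in time.
We show that in general they cannot be uniform in the dimension.
Consider the Navier--Stokes equations on the two-dimensional torus, with a steady force and a spatially smooth additive white noise whose velocity fields span the plane at every point.
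The noise may have four Fourier modes or be nondegenerate.
For each such noise and a generic smooth force, at every positive time and from every initial law:
(1) the Fourier tail of one snapshot determines the whole snapshot;
(2) the law is singular to all its nonzero translates, so it has no score in any direction;
(3) laws with different viscosities or noise amplitudes are mutually singular;
(4) for finite-rank noise, the time reversal is not a semimartingale.
For analytic noise, (3), (4) and partial forms of (1), (2) hold for every smooth force that is not analytic.
Without a steady force we prove less.
Under the forcing of Hairer and Mattingly, the stationary law has no square-integrable score along at least one forced mode.
For the stationary Burgers equation forced in its lowest wavenumber, (1) and (2) hold.
\end{abstract}

\noindent\textbf{MSC:} 60H15, 60H07, 60G30, 35Q30.\\
\textbf{Keywords:} Score function, Navier--Stokes equations, Singular measures, Time reversal.

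\section{Introduction}

\subsection{Main results}

The divergence-kernel method of Ni \cite{Ni1} writes the score of an SDE in $\mathbb R^M$ as
$\nabla\log h_T(x_T)=\E[\nu_T\mid x_T]$.
A damping term keeps the covector $\nu_T$ from growing with $T$.
The damping must exceed the strongest contraction rate, which diverges when a dissipative PDE is resolved more finely; see \cite[Section 3.5]{Ni2}.
Could a better formula have a cost independent of the resolution?
We prove that for a typical smoothly forced fluid none can, because the limiting law has no score.

The model is the vorticity equation on $\T^2=(\mathbb R/2\pi\mathbb Z)^2$,
\begin{equation}\label{e:ns}
dw_t=F(w_t)\,dt+\sigma\,d\zeta_t,\qquad
F(w)=f+\kappa\Delta w-\K w\cdot\nabla w,\qquad
\zeta_t=\sum_j b_jW^j_t .
\end{equation}
Here $\kappa,\sigma>0$, $\K w$ is the velocity, and the $W^j$ are independent Brownian motions.
The state space $H$ consists of the real mean-zero $L^2$ functions, and $\mu_T$ is the law of $w_T$.
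For a point $x$ and a unit vector $\theta$, write
\[
U_w(x,\theta):=\theta\cdot\K w(x).
\]

\begin{theorem}[nonexistence of scores]\label{t:main}
Let the noise be smooth and spanning, as defined in Section~\ref{s:not}.
Assume one of the following.
\begin{itemize}
\item[(A)] The noise is analytic, and $f$ is smooth but not analytic.
\item[(B)] $f$ lies in a certain dense $G_\delta$ subset of $C^\infty\cap H$, which depends only on $(b_j)$.
\end{itemize}
Then there is a nonempty closed set $\Gamma\subset\T^2\times S^1$, depending only on $f$ and $(b_j)$, with $\Gamma\supset\T^2\times\{e_1,e_2\}$ in case (B), such that the following hold for all $\kappa,\sigma,T>0$ and every initial law.
\begin{itemize}
\item[(a)] For each $(x,\theta)\in\Gamma$, $U_w(x,\theta)$ agrees $\mu_T$-almost everywhere with a function measurable for the tail $\sigma$-algebra of the Fourier coefficients of $w$.
In case (B), so does $w$ itself.
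\item[(b)] Let $v\in H$. The laws of $w_T$ and $w_T+v$ are mutually singular unless $v$ is smooth and $U_v=0$ on $\Gamma$.
In case (B), they are singular for every $v\ne0$.
\item[(c)] The laws belonging to two different pairs $(\kappa,\sigma)$ are mutually singular.
\item[(d)] If the noise has finite rank, then on every subinterval of $[0,T)$ some Fourier coefficient of $s\mapsto w_{T-s}$ fails to be a semimartingale in the filtration of this reversed process.
\end{itemize}
\end{theorem}

Stationary laws are included.
Case (A) covers every nonzero smooth force that vanishes on an open set.
Part (c) rules out the parameter scores $\partial_\kappa\log h_T$ and $\partial_\sigma\log h_T$, which \cite{Ni2} computes in finite dimensions.
Part (d) rules out a reverse-time SDE, the object on which score-based generative models rely.
Part (b) has the following consequences.

\begin{corollary}[no formula is uniform in the dimension]\label{c:main}
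In the setting of Theorem~\ref{t:main}, let $v\in H$ be a trigonometric polynomial such that $U_v$ is not identically zero on $\Gamma$.
Let $h^M$ be $W^{1,1}$ probability densities on finite-dimensional subspaces containing $v$, whose laws converge weakly in $H$ to $\mu_T$.
If $x^M\sim h^M$ and $\E[\nu^M\mid x^M]=\nabla\log h^M(x^M)$, then
\[
\E|\nu^M\cdot v|\to\infty .
\]
In case (B), $\mu_T$ has no score along any nonzero vector of $H$, and it is singular to every Gaussian measure.
\end{corollary}

The force in Theorem~\ref{t:main} can be arbitrarily small, but it cannot be zero.
For $f=0$ we have two further results.

\begin{theorem}[no square-integrable score without a steady force]\label{t:zero}
Let $f=0$, and let the $b_j$ be the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, where $k$ runs through a finite set of nonzero vectors that generate $\mathbb Z^2$ and do not all have the same length.
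Then for at least one $j$, the stationary law $\mu$ of \eqref{e:ns} has no score in $L^2(\mu)$ along $b_j$.
\end{theorem}

\begin{theorem}[nonexistence of scores for the Burgers equation]\label{t:burgers}
Let $\mu$ be a stationary law, on mean-zero $L^2$ functions on the circle, of
\[
du=(\kappa u_{xx}-uu_x)\,dt+\sigma(\cos x\,dW^1+\sin x\,dW^2).
\]
For every $K$, $u$ is $\mu$-almost surely a Borel function of its Fourier coefficients with $|k|>K$.
Moreover, $\mu$ is singular to each of its nonzero translates.
\end{theorem}

\subsection{Literature review}

In finite dimensions the score exists under ellipticity or H\"ormander's condition, and the task is to express it by sample paths; see \cite{Ni1,Ni2} and the survey \cite{MM}.
The score also gives the drift of the time-reversed diffusion \cite{HP}.

In infinite dimensions a score is called a logarithmic derivative \cite{Bo}.
Its existence is known for many equations with nondegenerate noise \cite{BR,Wa,DD}, and time reversal is known under entropy or integration-by-parts hypotheses \cite{FW,MNS}.
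For \eqref{e:ns} with $f=0$ and nondegenerate noise of power-law spectrum, Coe, Hairer and Tolomeo \cite{CHT} proved that the stationary law is equivalent to a Gaussian measure.
For the degenerate noise of Theorem~\ref{t:zero}, the stationary law is unique \cite{HM}.
For four-mode forcing, Mattingly and Pardoux \cite{MP} proved that all finite-dimensional projections of $w_T$ have smooth positive densities.
Thus a score exists at each finite resolution, but these results do not decide whether the full law has one.

The closest negative result that we know is by Hairer, Kusuoka and Nagoji \cite{HKN}.
They prove singularity for distribution-valued solutions of renormalized equations, including singularity of the $\Phi^4_3$ measure under smooth shifts.
There are also specially constructed diffusions whose laws have no direction of continuity; see \cite{Bo}.
We know of no earlier result of this kind for a smoothly forced fluid, whose solutions are classical.

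Our proof starts from the slaving of small scales to large scales \cite{FMT} and uses it in the opposite direction.
A non-analytic force keeps up a known pattern at arbitrarily high frequencies.
The current velocity distorts this pattern, so it can be read from the Fourier tail.
The next term of the distortion records the most recent increments of the noise, and this gives (b)--(d).
To treat an arbitrary non-analytic force, we combine the weights of Foias and Temam \cite{FT} with the defect measures of G\'erard and Tartar \cite{Ge,Ta}.

Theorem~\ref{t:zero} is suggested by the finite-dimensional balance between kernel and divergence terms,
$\frac{\sigma^2}2\sum_j\int|\partial_{b_j}\log h|^2h=-\int(\operatorname{div}F)\,h$; see \cite{BBP}.
The right side diverges for Galerkin approximations.
This does not prove the theorem, since Fisher information is only lower semicontinuous.
We instead bound dimension by entropy, following an idea of Ledrappier \cite{Le}.
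Theorem~\ref{t:burgers} uses the Cole--Hopf transform, as in \cite{Si}.

\subsection{Structure of paper}

Section~\ref{s:not} fixes the setting.
Section~\ref{s:path} contains the pathwise analysis and proves Theorem~\ref{t:main}(a).
Section~\ref{s:law} proves the other parts and Corollary~\ref{c:main}.
Section~\ref{s:zero} proves Theorems~\ref{t:zero} and~\ref{t:burgers} and says what is left open.
Section~\ref{s:ex} gives an explicit force and an explicit reconstruction formula.

\section{Notations and assumptions}\label{s:not}

We write $a=\sum_ka_ke^{ik\cdot x}$, $\|a\|^2=\sum|a_k|^2$ and $\|a\|_{H^s}^2=\sum\langle k\rangle^{2s}|a_k|^2$, where $\langle k\rangle^2=1+|k|^2$.
A function of $k$ is identified with its Fourier multiplier.
The field $\K a$ is the mean-zero divergence-free field with curl $a$.
Set
\[
\Lambda=|k|,\qquad A=\kappa\Lambda^2,\qquad B(a,g)=\K a\cdot\nabla g,\qquad z=\Lambda^{-2}f,
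\]
so that
\begin{equation}\label{e:F}
F(w)=-A(w-z/\kappa)-B(w,w).
\end{equation}

\begin{assumption*}
The force satisfies $f\in C^\infty\cap H$.
The family $b_j\in H$ is finite or countable.
The noise is \emph{smooth}, meaning $\sum_j\|b_j\|_{H^s}^2<\infty$ for all $s$.
It is \emph{spanning}, meaning
\[
c(x,\theta):=\sum_jU_{b_j}(x,\theta)^2>0\quad\text{on }\T^2\times S^1 .
\]
\end{assumption*}

The sines and cosines of two non-parallel wave vectors are spanning.
The noise is \emph{analytic} if $\sum_j\|e^{\rho\Lambda}b_j\|^2<\infty$ for some $\rho>0$.
It has \emph{finite rank} if the $b_j$ are finitely many and linearly independent.

The initial condition is independent of the noise.
We use the standard facts that \eqref{e:ns} is solved pathwise for every $w_0\in H$, and that $w\in C((0,\infty);H^s)$ for every $s$ \cite[Chapter 2]{KS}.
Constants in pathwise estimates may depend on the path.

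A law $\mu$ on $H$ has a \emph{score} $s_v\in L^1(\mu)$ along $v$ if
$\int\partial_v\Phi\,d\mu=-\int\Phi\,s_v\,d\mu$ for all $\Phi\in C_b^1(H)$.
Integrating this along a line gives
\begin{equation}\label{e:tv}
\|\mu(\cdot-tv)-\mu\|_{\rm TV}\le|t|\,\|s_v\|_{L^1(\mu)},
\end{equation}
where the norm equals $2$ for singular laws.

\section{Pathwise results}\label{s:path}

\subsection{Probes}

We first choose weights that magnify the tail of the force but not the tail of the noise.

\begin{definition}
A \emph{probe} is a sequence of multipliers
\[
m_n(k)=\exp\big(\rho_n\min(|k|,K_n)\big),\qquad 0<\rho_n\to0,\quad K_n<\infty,
\]
such that, with $\Pi_n:=(m_n-1)\Lambda^5$ and $z_n:=\Pi_nz$,
\[
\|z_n\|\to1,\qquad \sum_{n,j}\|(m_n-1)b_j\|_{H^{10}}^2<\infty .
\]
\end{definition}

Since $m_n\to1$ pointwise, $z_n\to0$ weakly in $L^2$.
A \emph{symbol} is a polynomial $p(x,\theta)=\sum_\beta p_\beta(x)\theta^\beta$ with continuous coefficients.
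Put $p^\op=\sum_\beta p_\beta(x)\Theta^\beta$, where $\Theta$ is the multiplier $k/|k|$, set to zero at $k=0$.
We use two facts from \cite{Ge,Ta}.
First, the commutator of $\Theta$ with a continuous function is compact on $L^2$.
Second, along a subsequence there is a probability measure $\fm$ on $\T^2\times S^1$ such that
\begin{equation}\label{e:defect}
\langle p^\op z_n,q^\op z_n\rangle\to\int p\bar q\,d\fm\quad\text{for all symbols }p,q .
\end{equation}
We always pass to such a subsequence, which is again a probe, and define
$\Gamma:=\operatorname{supp}\fm$.
The probe is \emph{full} if $\Gamma\supset\T^2\times\{e_1,e_2\}$.

\begin{lemma}[existence of probes]\label{l:probe}
In case (A) there is a probe.
For any smooth noise, the forces that admit a full probe contain a dense $G_\delta$ subset of $C^\infty\cap H$.
\end{lemma}

\begin{proof}
In case (A), choose $\rho_n\to0$ with $\sum_j\|(e^{\rho_n\Lambda}-1)b_j\|^2_{H^{10}}\le2^{-n}$.
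As a function of $K_n$, the norm $\|z_n\|$ is continuous and vanishes at $0$.
It tends to infinity because $z$ is not analytic.
Choose $K_n$ so that it equals $1$.

For the second claim, write $\chi_K=\cos Kx_1+\cos Kx_2$, which has norm $1$.
Let $\mathcal U_n$ be the set of $f$ for which there are $0<\rho<1/n$ and an integer $K>n$ such that $m=\exp(\rho\min(|k|,K))$ satisfies
\[
\sum_j\|(m-1)b_j\|_{H^{10}}^2<2^{-n},\qquad \|(m-1)\Lambda^5z-\chi_K\|<1/n .
\]
This set is open.
To see that it is dense, fix a trigonometric polynomial $f_0$ and $L\ge1$, and take
\[
\rho=L\,\frac{\log K}K,\qquad f=f_0+\frac{\chi_K}{(K^L-1)K^3}.
\]
As $K\to\infty$, we have $m\to1$ pointwise and $m(k)\le(3+|k|)^L$.
By dominated convergence, $f\in\mathcal U_n$ for large $K$.
Also $f\to f_0$ in $H^L$, and $L$ was arbitrary.

By Baire's theorem $\bigcap_n\mathcal U_n$ is a dense $G_\delta$.
Each of its elements has a probe with $z_n-\chi_{K_n}\to0$ and $K_n\to\infty$.
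For this probe $\fm$ is the uniform measure on $\T^2\times\{\pm e_1,\pm e_2\}$.
\end{proof}

From now on we fix a probe, full in case (B).
Nothing else about (A) or (B) is used.

\subsection{Weighted spaces and symbols}

Let $X^\alpha$ be the space of functions with finite norm
\[
\|a\|_\alpha:=\sup_n\|m_na\|_{H^{5+\alpha}},
\]
and let $X^{\alpha-}=\bigcap_{\alpha'<\alpha}X^{\alpha'}$.
Integrals are estimated in these norms for each $n$ separately.
By the definition of a probe, $z\in X^0$.

Since $m_n(k+l)\le m_n(k)m_n(l)$, the product estimate in $H^s$, $s>1$, holds with the weight $m_n$ and a constant independent of $n$.
So $X^\alpha$ is an algebra for $\alpha>-4$, and
\begin{equation}\label{e:basic}
\|B(a,g)\|_\alpha\le C\|a\|_{\alpha-1}\|g\|_{\alpha+1},\qquad
\|e^{-sA}a\|_{\alpha+\beta}\le Cs^{-\beta/2}\|a\|_\alpha
\end{equation}
for $\beta\ge0$ and bounded $s$.
The second estimate gives, for $\gamma>0$,
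\begin{equation}\label{e:gain}
\|g_s\|_\alpha\le Cs^\gamma
\quad\Longrightarrow\quad
\int_0^\tau Ae^{-sA}g_s\,ds\in X^{(\alpha+2\gamma)-}.
\end{equation}
Splitting the frequencies at a large fixed level shows that
\begin{equation}\label{e:vanish}
\|\Pi_na\|\to0\quad\text{if }a\in X^\epsilon\text{ for some }\epsilon>0 .
\end{equation}
Finally, $\zeta$ is a Brownian motion in the Hilbert space with squared norm
$\|a\|^2_{H^{10}}+\sum_n\|(m_n-1)a\|_{H^{10}}^2$, which embeds in $X^5$.
Hence $\sum_j\|b_j\|_5^2<\infty$, and almost surely
\begin{equation}\label{e:holder}
\zeta\text{ is locally $\gamma$-H\"older in }X^5\text{ for every }\gamma<1/2 .
\end{equation}

\begin{definition}
For a symbol $p$, we write $a\sim_\alpha p$ if $a\in X^\alpha$ and $\|\Pi_n\Lambda^\alpha a-p^\op z_n\|\to0$.
\end{definition}

This relation is linear, and $z\sim_01$.
By \eqref{e:vanish}, $a\sim_\alpha0$ whenever $a\in X^{\alpha'}$ with $\alpha'>\alpha$.
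For mean-zero $a$, the relation $a\sim_\alpha p$ is equivalent to $Aa\sim_{\alpha-2}\kappa p$.

\begin{lemma}[symbol of the advection term]\label{l:symbol}
If $a\in X^0\cap H$ and $g\sim_\beta p$ with $\beta\in\{0,1\}$, then $B(a,g)\sim_{\beta-1}iU_ap$.
\end{lemma}

\begin{proof}
Put $\alpha=\beta-1$.
We have $\Lambda^\alpha\nabla g=i\Theta\Lambda^\beta g$.
Commutators with $\Theta$ are compact and $z_n\to0$ weakly, so $\nabla g\sim_\alpha i\theta p$.
Since $\K a\in X^1$, it remains to show that
\[
\|\Pi_n\Lambda^\alpha(uy)-u\,\Pi_n\Lambda^\alpha y\|\to0\quad\text{for }u\in X^1,\ y\in X^\alpha .
\]
The left side is at most $C\|u\|_\alpha\|y\|_\alpha$, uniformly in $n$.
The Fourier partial sums of $u$ converge in $X^\alpha$ because $\alpha<1$.
So we may take $u=e^{il\cdot x}$.

Let $\pi_n(k)=(m_n(k)-1)|k|^{5+\alpha}$.
From $|m_n(k+l)-m_n(k)|\le C_l\rho_nm_n(k)$ and $m_n(k)-1\le\rho_n|k|m_n(k)$ we get
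\[
|\pi_n(k+l)-\pi_n(k)|\le C_l\,\rho_n\,m_n(k)\langle k\rangle^{5+\alpha}.
\]
The norm in question is therefore at most $C_l\rho_n\|y\|_\alpha$.
\end{proof}

\subsection{Regularity of the drift}

The terms $f$ and $\kappa\Delta w$ have index $-2$ in our scale, and the advection term has index $-1$.
Along a solution they cancel up to a smoother remainder, whose leading part is linear in the noise.

\begin{lemma}[expansion of the drift]\label{l:drift}
Assume \eqref{e:holder}.
For $0<\tau<t$ we have $w_t-z/\kappa\in X^{1-}$, $F(w_t)\in X^{0-}$, and
\begin{equation}\label{e:exp}
F(w_t)+\frac\sigma\kappa\int_0^\tau Ae^{-sA}B(\zeta_t-\zeta_{t-s},z)\,ds\in X^{1-}.
\end{equation}
\end{lemma}

\begin{proof}
All bounds below are uniform for times in compact subsets of $(0,\infty)$.
Put $N_t=B(w_t,w_t)$ and $r=w-z/\kappa-\sigma\zeta$. Then
\[
\partial_tr=F(w)=-Ar-\sigma A\zeta-N .
\]

\emph{Step 1: $w$ is bounded in $X^0$.}
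For large $n$ and $0\le s\le\rho_n$, let
\[
m=\exp\big(s\min(|k|,K_n)\big),\qquad y(s)=\|m\,r_{t-\rho_n+s}\|_{H^5}^2 .
\]
This is finite since $m$ is bounded, and $y(0)\le C$.
As $m\le m_n$, we have $\|mw\|^2_{H^5}\le C(1+y)$, and so $\|m(\sigma A\zeta+N)\|_{H^4}\le C(1+y)$.
With $D=\|\nabla mr\|_{H^5}$, the equation gives
\[
\tfrac12y'\le y^{1/2}D-\kappa D^2+C(1+y)D\le C(1+y)^2 .
\]
The constants do not depend on $n$, and $\rho_n\to0$.
Hence $y(\rho_n)=\|m_nr_t\|_{H^5}^2$ is bounded for all large $n$.
The finitely many other $m_n$ are bounded multipliers.

\emph{Step 2: a formula for the drift.}
By \eqref{e:basic}, $N$ is bounded in $X^{-1}$.
Duhamel's formula for $r$ gives
\[
w_t-z/\kappa=R_t-\int_0^\tau e^{-sA}N_{t-s}\,ds,\qquad
R_t=\sigma\zeta_t+e^{-\tau A}r_{t-\tau}-\sigma\int_0^\tau e^{-sA}A\zeta_{t-s}\,ds,
\]
and $R$ is bounded in $X^3$.
Thus $w-z/\kappa$ is bounded in $X^{1-}$, and by \eqref{e:F}, $F(w)$ is bounded in $X^{(-1)-}$.
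Substituting the last display into \eqref{e:F} yields
\begin{equation}\label{e:Fint}
F(w_t)=-\int_0^\tau Ae^{-sA}(N_t-N_{t-s})\,ds-e^{-\tau A}N_t-AR_t .
\end{equation}
The last two terms are bounded in $X^1$.

\emph{Step 3: two passes through the formula.}
Suppose that $F(w)$ is bounded in $X^{\alpha-}$, where $\alpha\in\{-1,0\}$.
Let $\delta$ denote the increment from time $t-s$ to time $t$.
Then $\delta w=\sigma\delta\zeta+\delta r$, and $\delta r=O(s)$ in $X^{\alpha-}$ because $\partial_tr=F(w)$.
The increment $\delta N=B(\delta w,w_t)+B(w_{t-s},\delta w)$ is the sum of five terms.
We bound them by \eqref{e:basic}, and their contributions to \eqref{e:Fint} by \eqref{e:gain}.
With any $\gamma<1/2$:
\[
\begin{array}{l|l|l}
\text{term}&\text{size}&\text{contribution lies in}\\ \hline
\sigma B(\delta\zeta,z/\kappa)&O(s^\gamma)\text{ in }X^{-1}&X^{0-}\\
\sigma B(\delta\zeta,w_t-z/\kappa)&O(s^\gamma)\text{ in }X^{0-}&X^{1-}\\
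\sigma B(w_{t-s},\delta\zeta)&O(s^\gamma)\text{ in }X^{1}&X^{1}\\
B(\delta r,w_t)&O(s)\text{ in }X^{-1}&X^{1-}\\
B(w_{t-s},\delta r)&O(s)\text{ in }X^{(\alpha-1)-}&X^{(\alpha+1)-}
\end{array}
\]
Step 2 allows $\alpha=-1$, and the table shows that $F(w)$ is bounded in $X^{0-}$.
We may then take $\alpha=0$.
Now every row except the first contributes to $X^{1-}$, which is \eqref{e:exp}.
\end{proof}

\subsection{Reconstruction from the Fourier tail}

By Lemma~\ref{l:drift}, $\mu_T$ is carried by the Borel set
\[
\mathcal S_\kappa:=\{w\in C^\infty\cap H:\ w-z/\kappa\in X^{1/2},\ F(w)\in X^{-1/2}\}.
\]

\begin{lemma}[the tail records the velocity]\label{l:tail}
If $w\in\mathcal S_\kappa$, then
\begin{equation}\label{e:tail}
w\sim_0\kappa^{-1},\qquad w-z/\kappa\sim_1-i\kappa^{-2}U_w .
\end{equation}
\end{lemma}

\begin{proof}
The first relation holds since $z\sim_01$ and $w-z/\kappa\sim_00$.
Lemma~\ref{l:symbol} then gives $B(w,w)\sim_{-1}i\kappa^{-1}U_w$.
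Also $F(w)\sim_{-1}0$.
By \eqref{e:F}, $A(w-z/\kappa)\sim_{-1}-i\kappa^{-1}U_w$, which is the second relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
By \eqref{e:tail} and \eqref{e:defect}, for $w\in\mathcal S_\kappa$ and every real symbol $q$,
\begin{equation}\label{e:recon}
\int U_w\,q\,d\fm=i\kappa^2\lim_n\big\langle\Pi_n\Lambda(w-z/\kappa),\,q^\op z_n\big\rangle .
\end{equation}
Deleting finitely many Fourier modes of $w$ changes neither the existence nor the value of the limit, since $m_n\to1$ pointwise.
So the right side, set to zero where it is undefined, is tail measurable.

Given $(x,\theta)\in\Gamma$, choose symbols $q_l\ge0$ such that $q_l\fm$ converges weakly to the point mass at $(x,\theta)$.
This is possible by the Stone--Weierstrass theorem.
As $U_w$ is continuous, $U_w(x,\theta)=\lim_l\int U_wq_l\,d\fm$.
For a full probe this recovers both components of $\K w$ on a countable dense set, and hence recovers $w$.
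\end{proof}

\begin{remark*}
So far the noise has entered only through its smoothness and \eqref{e:holder}.
Part (a) therefore also holds for the multiplicative noise $\sigma(w_t)\,d\zeta_t$ with a bounded scalar coefficient, the type of noise considered in \cite{Ni1}.
So does part (b) for trigonometric polynomials $v$, since \eqref{e:recon} shows that $\mathcal S_\kappa$ and $\mathcal S_\kappa+v$ are disjoint unless $U_v=0$ on $\Gamma$.
\end{remark*}

\section{Results on the law}\label{s:law}

\subsection{The snapshot records the latest noise}

For smooth $w$, put $Y_n(w)=\Pi_nF(w)$.
For independent Brownian motions $\beta=(\beta^j)$ and $0<\tau\le\infty$, define the centered Gaussian vectors
\[
G_n^\tau[\beta]=\sum_j\int_0^\tau e^{-sA}\Pi_nB(b_j,z)\,d\beta^j_s,\qquad G_n=G_n^\infty[\beta].
\]
By It\^o's isometry,
\[
\E\|G_n^\tau\|^2=\sum_{j,k}\frac{1-e^{-2\kappa|k|^2\tau}}{2\kappa}\,\big|(\Pi_n\Lambda^{-1}B(b_j,z))_k\big|^2 .
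\]
Each term tends to zero, and the sum over $k$ is at most $C\|b_j\|_5^2$.
Lemma~\ref{l:symbol} gives $B(b_j,z)\sim_{-1}iU_{b_j}$.
Hence, for every $\tau>0$,
\begin{equation}\label{e:var}
\E\|G_n^\tau\|^2\to\frac1{2\kappa}\int c\,d\fm\in(0,\infty),
\qquad
\E\|G_n-G_n^\tau\|^2\to0 .
\end{equation}
The second limit follows from the first by orthogonality.

Let $\bar W_s=W_T-W_{T-s}$.
Apply $\Pi_n$ to \eqref{e:exp} and integrate by parts in $s$.
The boundary term contains $e^{-\tau A}$, so it lies in $X^1$.
By \eqref{e:vanish}, for $0<\tau<T$,
\begin{equation}\label{e:record}
Y_n(w_T)+\frac\sigma\kappa G_n^\tau[\bar W]\to0\quad\text{in $L^2(\T^2)$, almost surely.}
\end{equation}

\begin{lemma}[Gaussian limit under any density]\label{l:mix}
Let $\psi\in L^1(\mu_T)$, and let $\varphi_n$ be uniformly bounded and uniformly Lipschitz functions on $H$. Then
\[
\int\psi\,\varphi_n(Y_n)\,d\mu_T-\E\varphi_n\Big(\frac\sigma\kappa G_n\Big)\int\psi\,d\mu_T\to0 .
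\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,T)$.
By \eqref{e:record}, \eqref{e:var} and the symmetry of $G_n$, both arguments of $\varphi_n$ may be replaced by $-\frac\sigma\kappa G_n^\tau[\bar W]$.
So the upper limit of the absolute difference is at most
\[
C\,\E\big|\E[\psi(w_T)\mid\bar W_s,\ s\le\tau]-\E\psi(w_T)\big| .
\]
This tends to zero with $\tau$, by reverse martingale convergence and Blumenthal's zero-one law.
\end{proof}

\subsection{Translations}

\begin{lemma}[no atoms]\label{l:atom}
For every $(x,\theta)$, the law of $U_{w_T}(x,\theta)$ has no atoms.
\end{lemma}

\begin{proof}
On $[T/2,T]$, the process $U_{w_t}(x,\theta)$ is a Brownian motion of variance $\sigma^2c(x,\theta)>0$ per unit time, plus the integral of a continuous adapted drift.
If the drift is truncated at level $R$, the final value has no atoms by Girsanov's theorem.
The truncation changes the path with a probability that tends to zero as $R\to\infty$.
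\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Suppose that the two laws are not singular.
Then there is a probability measure $\lambda\ll\mu_T$ whose translate by $v$ is also absolutely continuous with respect to $\mu_T$.
For $\lambda$-almost every $w$, both $w$ and $w+v$ lie in $\mathcal S_\kappa$.
Fix one such point $\tilde w$.
Then $v$ is smooth, and \eqref{e:tail} gives
\[
v\sim_1-i\kappa^{-2}U_v,\qquad w-\tilde w\sim_1-i\kappa^{-2}U_{w-\tilde w}.
\]
Since $F$ is quadratic, Lemma~\ref{l:symbol} yields
\begin{equation}\label{e:second}
\begin{split}
F(w+v)-F(w)-F(\tilde w+v)+F(\tilde w)
&=-B(w-\tilde w,v)-B(v,w-\tilde w)\\
&\sim_0-2\kappa^{-2}U_vU_{w-\tilde w}.
\end{split}
\end{equation}

Fix a real symbol $q$, and set
\[
y_n(w)=\operatorname{Re}\langle Y_n(w),q^\op z_n\rangle,\qquad
\ell(w)=2\kappa^{-2}\int U_vU_{w-\tilde w}\,q\,d\fm .
\]
With the constants $d_n=y_n(\tilde w+v)-y_n(\tilde w)$, relation \eqref{e:second} says that $\lambda$-almost everywhere
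\[
y_n(w+v)=y_n(w)+d_n-\ell(w)+o(1).
\]
Let $\Xi_n$ be the characteristic function of $\frac\sigma\kappa\operatorname{Re}\langle G_n,q^\op z_n\rangle$.
This variable is a centered Gaussian of bounded variance, so $\Xi_n(t)\ge e^{-Ct^2}$.
Apply Lemma~\ref{l:mix} first to the density of the translate of $\lambda$, and then to $e^{-it\ell}\,d\lambda/d\mu_T$.
We get
\[
\Xi_n(t)+o(1)=\int e^{ity_n(w+v)}d\lambda(w)=e^{itd_n}\,\Xi_n(t)\int e^{-it\ell}d\lambda+o(1).
\]
So $|\int e^{-it\ell}d\lambda|=1$ for all $t$, and $\ell$ is $\lambda$-almost surely constant.

Let $q$ run through a countable dense family.
It follows that the restriction of $U_vU_w$ to $\Gamma$ is the same function for $\lambda$-almost every $w$.
If $U_v(x,\theta)\neq0$ at some point of $\Gamma$, then $U_{w_T}(x,\theta)$ has an atom.
This contradicts Lemma~\ref{l:atom}.
For a full probe, $U_v=0$ on $\Gamma$ means $v=0$.
\end{proof}

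\begin{proof}[Proof of Corollary~\ref{c:main}]
For $t\ne0$, the law $\mu_T$ is singular to its translate by $tv$.
Total variation is weakly lower semicontinuous.
So \eqref{e:tv} and Jensen's inequality give
\[
2\le|t|\liminf_M\int|\partial_vh^M|\le|t|\liminf_M\E|\nu^M\cdot v| .
\]
Let $t\to0$.
In case (B), \eqref{e:tv} likewise excludes a score of $\mu_T$ along any $v\ne0$.

Suppose, in case (B), that a probability measure $\lambda$ is absolutely continuous with respect to both $\mu_T$ and a Gaussian measure.
By Lemma~\ref{l:atom} the Gaussian measure is not a point mass, so it has a Cameron--Martin vector $v\ne0$.
The translate of $\lambda$ by $tv$ then tends to $\lambda$ in total variation as $t\to0$.
This contradicts Theorem~\ref{t:main}(b).
\end{proof}

\subsection{Parameters}

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
The probe does not depend on $\kappa$ or $\sigma$.
On $\mathcal S_\kappa$ we have $\|\Pi_nw\|\to1/\kappa$, so different viscosities give singular laws.

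Now fix $\kappa$, and suppose that a probability measure $\lambda$ is absolutely continuous with respect to the laws for both $\sigma$ and $\sigma'$.
Along a subsequence, $\|G_n\|/\kappa$ converges in law to a variable $R$.
By \eqref{e:var} and the equivalence of Gaussian moments, $0<\E R^2<\infty$.
By Lemma~\ref{l:mix}, the law of $\|Y_n\|$ under $\lambda$ converges along this subsequence both to that of $\sigma R$ and to that of $\sigma'R$.
Hence $\sigma=\sigma'$.
\end{proof}

\subsection{Time reversal}

\begin{proof}[Proof of Theorem~\ref{t:main}(d)]
Let $(\mathcal G_s)$ be the usual augmentation of the filtration of $w_{T-s}$.
Suppose that all Fourier coefficients are semimartingales on $[s_1,s_2]\subset[0,T)$.
We have
\[
\sigma\sum_jb_j\bar W^j_s=w_T-w_{T-s}-\int_0^sF(w_{T-a})\,da,
\]
and the $b_j$ are linearly independent.
So $\bar W$ is a continuous $(\mathcal G_s)$-semimartingale on this interval.
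Write $\bar W=\beta+V$, where $V$ is continuous and of finite variation.
By L\'evy's theorem, the increments of the local martingale $\beta$ are those of a $(\mathcal G_s)$-Brownian motion.

By Fubini's theorem there is a deterministic $s_0\in(s_1,s_2)$ at which $V$ is almost surely differentiable.
Then $|V_{s_0+s}-V_{s_0}|\le Cs$.
Use \eqref{e:exp} at $t=T-s_0$, with $\tau=s_2-s_0$.
By \eqref{e:gain}, the part of the integral that comes from $V$ lies in $X^{1-}$.
Hence, as in \eqref{e:record},
\[
Y_n(w_t)+\frac\sigma\kappa G_n'\to0,\qquad G_n':=G_n^\tau[\beta_{s_0+\cdot}-\beta_{s_0}] .
\]
But $G_n'$ is independent of $\mathcal G_{s_0}$, and hence of $w_t$.
So the same limit holds in probability for an independent copy $G_n''$.
Therefore the Gaussian vectors $G_n'-G_n''$ tend to zero in probability, and so in mean square.
This contradicts \eqref{e:var}.
\end{proof}

\section{Results without a steady force}\label{s:zero}

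\subsection{Navier--Stokes equations}

In the setting of Theorem~\ref{t:zero} we use the following known facts.
\begin{itemize}
\item[(N1)] For every $w_0$ and $t>0$, every finite-dimensional orthogonal projection of $w_t$ has a density \cite[Theorem 3.1 and Proposition 3.4]{MP}. Hence the projections of $\mu$ have densities.
\item[(N2)] For all small $\eta>0$, $\int e^{\eta\|w\|^2}d\mu<\infty$ and $\E\exp(\eta\int_0^1\|w_t\|^2_{H^1}dt)\le Ce^{C\eta\|w_0\|^2}$ \cite{HM,KS}.
\item[(N3)] The flow is $C^1$ in the initial condition. If $J_{a,t}$ is its Jacobian, the Malliavin derivative of $w_t$ with respect to $W^j$ at time $a$ is $\sigma J_{a,t}b_j$ \cite{HM,MP}.
\end{itemize}

Let $w'$ be a second solution with the same noise, and put $\xi=w'-w$.
Then $\partial_t\xi=-A\xi-B(w',\xi)-B(\xi,w)$.
We have $\langle B(w',\xi),\xi\rangle=0$, and Ladyzhenskaya's inequality gives
$|\langle B(\xi,w),\xi\rangle|\le C\|w\|_{H^1}\|\xi\|^{3/2}\|\xi\|_{H^1}^{1/2}$.
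By the inequalities of Young and Gr\"onwall,
\begin{equation}\label{e:diff}
\sup_{t\le1}\|\xi_t\|^2+\int_0^1\|\xi_t\|_{H^1}^2dt\le L\|\xi_0\|^2,\qquad
L=C\exp\Big(C\int_0^1\|w_t\|_{H^1}^{4/3}dt\Big).
\end{equation}
By (N2), $\E[L\mid w_0]\le C_\eta e^{\eta\|w_0\|^2}$ for every $\eta>0$.

\begin{proof}[Proof of Theorem~\ref{t:zero}]
Suppose that $\mu$ has a score $s_j\in L^2(\mu)$ along every $b_j$, and write $s=(s_j)$.
Let $w$ be the stationary solution, and let $I(\cdot\,;\cdot)$ denote mutual information.

\emph{Step 1: the state carries bounded information about the noise.}
This is the usual time-reversal computation; compare \cite{Pa,MNS}.
Let $P_t$ be the Markov semigroup, $\Phi\in C_b^1(H)$, and $0\le t_1<t_2\le t\le1$.
Gaussian integration by parts and (N3) give
\[
\E[\Phi(w_{t_2})(W^j_{t_2}-W^j_{t_1})]
=\sigma\int_{t_1}^{t_2}\!\!\int\partial_{b_j}P_{t_2-a}\Phi\,d\mu\,da
=-\sigma\int_{t_1}^{t_2}\E[\Phi(w_{t_2})s_j(w_a)]\,da .
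\]
The definition of the score extends to $P_{t_2-a}\Phi$ by a cutoff in $\|w\|$.
Indeed, this function is bounded, and by \eqref{e:diff} its derivative is at most $C_\eta e^{\eta\|w\|^2}$.

The increments of $W$ after $t_2$ are independent of the past.
Hence
\[
W_t-W_{t-r}+\sigma\int_0^rs(w_{t-a})\,da,\qquad 0\le r\le t,
\]
is a martingale in the filtration generated by $w_{t-r}$ and the increments of $W$ on $[t-r,t]$.
By L\'evy's theorem it is a Brownian motion independent of $w_t$.
The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift \cite{Fo}.
Applying this conditionally on $w_t$ gives
\begin{equation}\label{e:info}
I(w_t;W|_{[0,t]})\le\frac{\sigma^2}2\int|s|^2d\mu<\infty .
\end{equation}

\emph{Step 2: the law has finite dimension.}
The $H^1(\T^2)$ ball of radius $R\ge1$ is covered by $e^{CR^2}$ balls of radius $1/2$ in $L^2$ \cite{BS}.
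Given a random function $a$, first record the integer part of $\|a\|_{H^1}$, and then the center of a covering ball that contains $a$.
This produces a discrete random function $Z$ with
\begin{equation}\label{e:quant}
\|a-Z\|\le1/2,\qquad \operatorname{Ent}(Z)\le C(1+\E\|a\|_{H^1}^2),
\end{equation}
where $\operatorname{Ent}$ is Shannon entropy.

Let $\mathcal R(\delta)$ be the infimum of $I(w;w')$ over all pairs with $w\sim\mu$ and $\|w-w'\|\le\delta$ almost surely.
By (N2) and \eqref{e:quant}, $\mathcal R(1/2)<\infty$.
Take such a pair $(w_0,w_0')$ independent of $W$, and evolve both with the same noise.
By \eqref{e:diff} there is a deterministic $t\in(0,1]$ with $\E\|w_t-w_t'\|_{H^1}^2\le C\delta^2$.
Apply \eqref{e:quant} to $a=(w_t-w_t')/\delta$.
Then $w_t'+\delta Z$ is within $\delta/2$ of $w_t$, and it is a function of $(W|_{[0,t]},w_0',Z)$.
The chain rule, the data-processing inequality and \eqref{e:info} give
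\[
\mathcal R(\delta/2)\le I(w_t;W|_{[0,t]})+I(w_t;w_0'\mid W|_{[0,t]})+\operatorname{Ent}(Z)
\le I(w_0;w_0')+C .
\]
The constant does not depend on $\delta$ or on the pair.
Thus $\mathcal R(2^{-n})\le Cn$.

\emph{Step 3: the law has infinite dimension.}
Let $P$ be an orthogonal projection of rank $d$.
By (N1), $Pw$ has a density $h$.
Choose $D$ so that $h(Pw)\le D$ with probability at least $1/2$.
For a pair as above, consider the event $\{h(Pw)\le D,\ \|w-w'\|\le\delta\}$.
It has probability at least $1/2$ under the joint law, and at most $C_dD\delta^d$ under the product of the marginals.
Therefore
\[
\mathcal R(\delta)\ge\tfrac12\log\frac1{C_dD\delta^d}-\log2 .
\]
For large $d$ this contradicts Step 2.
\end{proof}

\subsection{Burgers equation}

Write $u=-2\kappa\,\partial_x\log\psi$ with $\psi$ positive and periodic.
Let $\mathcal B$ be the Borel set of those $u$ for which $\psi$ extends to an entire function with
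\begin{equation}\label{e:order}
\log|\psi(x+iy)|\le Ce^{3|y|/4}\quad\text{for some }C .
\end{equation}

\begin{lemma}[growth of the Cole--Hopf transform]\label{l:growth}
Almost surely $u_t\in\mathcal B$ for all $t>0$, with a constant that is locally uniform in $t$.
\end{lemma}

\begin{proof}
Let $V_t=-\frac\sigma{2\kappa}(W^1_t\sin x-W^2_t\cos x)$.
By the Cole--Hopf transform, $\psi_t$ can be normalized so that, for any fixed $t_1$, the function $\phi_t=e^{-(V_t-V_{t_1})}\psi_t$ solves
\begin{equation}\label{e:ch}
\partial_t\phi=\kappa\big(\partial_x+\partial_x(V_t-V_{t_1})\big)^2\phi .
\end{equation}
Let $|\phi|_y=\|e^{y\min(|k|,K)}\phi\|$.
Multiplication by $g$ has norm at most $\sum_k|g_k|e^{y|k|}$ for $|\cdot|_y$.

Take an integer $y\ge1$ and $\tau_y=\epsilon e^{-3y/4}$.
Brownian paths are $1/3$-H\"older.
So on $[t_1-\tau_y,t_1]$, the multiplier norms of $V_t-V_{t_1}$ and of its $x$-derivatives are at most $C\tau_y^{1/3}e^y\le Ce^{3y/4}$.
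Let the index of the norm grow linearly from $y-1$ to $y$ on this interval; its speed is $1/\tau_y$.
Then \eqref{e:ch} gives
\[
\tfrac12\tfrac d{dt}|\phi|^2\le-\kappa|\phi_x|^2+Ce^{3y/4}|\phi|\,|\phi_x|+Ce^{3y/2}|\phi|^2\le Ce^{3y/2}|\phi|^2 .
\]
Integrating, and including the factor $e^{-(V_t-V_{t_1})}$ at the left endpoint, we obtain
\[
\log|\psi_{t_1}|_y\le\log|\psi_{t_1-\tau_y}|_{y-1}+Ce^{3y/4}.
\]
Choose $\epsilon$ with $\sum_y\tau_y\le t/2$, and iterate down to the index $0$.
This gives $\log|\psi_t|_y\le Ce^{3y/4}$ uniformly in $K$.
Letting $K\to\infty$ proves \eqref{e:order}.
\end{proof}

\begin{lemma}[poles determine the function]\label{l:poles}
If $u,\tilde u\in\mathcal B$ and $\tilde u-u$ extends to an entire function, then $\tilde u=u$.
\end{lemma}

\begin{proof}
We have $\tilde\psi=e^p\psi$, where $p$ is entire, periodic, and real on the real line.
The mean over $x$ of $\log|\psi(x+iy)|$ is convex and even in $y$, so it is bounded below.
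With \eqref{e:order}, this bounds the mean of $\big|\log|\psi(x+iy)|\big|$ by $Ce^{3|y|/4}$.
The same bound holds for $\tilde\psi$, and hence for the mean of $|\operatorname{Re}p(x+iy)|$.
But the $k$-th Fourier coefficient of $\operatorname{Re}p(\cdot+iy)$ is $p_k\cosh(ky)$.
So $p_k=0$ for all $k\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:burgers}]
By Lemma~\ref{l:growth}, $\mu(\mathcal B)=1$.
By Lemma~\ref{l:poles}, the projection to the modes $|k|>K$ is injective on $\mathcal B$.
Its inverse is Borel by the Lusin--Souslin theorem.
This proves the first claim.

Suppose that $\mu$ is not singular to its translate by $v\neq0$.
Take a probability measure $\lambda\ll\mu$ whose translate is also absolutely continuous with respect to $\mu$.
For $\lambda$-almost every $u$, both $u$ and $u+v$ lie in $\mathcal B$.
So $v$ is meromorphic, and by Lemma~\ref{l:poles} it has a pole $x_0\in\mathbb C$.
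One of $u$ and $u+v$ has a pole there.
Hence $\psi(x_0)=0$ with positive $\mu$-probability.

By stationarity, with positive probability there are an integer $l\ge1$ and a set $\mathcal T\subset[1,2]$ of positive measure on which $\psi_t$ vanishes at $x_0$ to order exactly $l$.
Let $\phi=e^{-V}\psi$ and $c_j(t)=\partial_x^j\phi_t(x_0)$.
By Lemma~\ref{l:growth}, equation \eqref{e:ch} with $t_1=0$ holds on all of $\mathbb C$, and each $c_j$ is $C^1$.
At every non-isolated point of $\mathcal T$,
\[
0=c_{l-1}'=\kappa\big(c_{l+1}+2\,\partial_xV_t(x_0)\,c_l\big),\qquad c_l\ne0 .
\]
So $W_t^1\cos x_0+W_t^2\sin x_0$ is approximately differentiable at almost every point of $\mathcal T$.

Either the real or the imaginary part of this process is a nonzero multiple of a Brownian motion $\beta$.
For fixed $t$ and $D$, the expected proportion of $s\in[0,h]$ with $|\beta_{t+s}-\beta_t|\le Ds$ tends to zero with $h$.
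By Fubini's theorem, almost surely $\beta$ is approximately differentiable only on a null set of times.
This is a contradiction.
\end{proof}

\subsection{What the results mean for computation, and shortcomings}

At a fixed resolution, the formulas of \cite{Ni1,Ni2} are unaffected.
In the setting of Corollary~\ref{c:main}, no choice of damping and no other unbiased estimator keeps the size of the estimator bounded as the resolution grows.
We give no rate, and our reconstruction uses arbitrarily small Fourier coefficients.
The results concern derivatives of densities; they do not exclude the linear response of smooth observables.

We have not proved parts (a)--(d) of Theorem~\ref{t:main} for Navier--Stokes with an analytic force.
In particular, for $f=0$ we have only Theorem~\ref{t:zero}.
Some further hypothesis is needed there.
If $f=0$, $w_0=0$, and the noise acts on the four modes with $|k|=1$, then the noise is spanning, but $w_t$ is a four-dimensional Ornstein--Uhlenbeck process \cite[Example 2.6]{HM}, which has scores along these modes.
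In view of Theorem~\ref{t:burgers}, we expect (a)--(d) to hold under the hypotheses of Theorem~\ref{t:zero}.

\section{An explicit example}\label{s:ex}

Take any analytic spanning noise, any $\epsilon>0$, and
\[
f=\epsilon\sum_{l\ge1}e^{-4^l}\big(\cos16^lx_1+\cos16^lx_2\big).
\]
Put $K_n=16^n$, and define $\rho_n$ by $(e^{\rho_nK_n}-1)K_n^3\,\epsilon e^{-4^n}=1$.
For large $n$ we have $\rho_n\le2\cdot4^{-n}$, so the condition on the noise in the definition of a probe holds.
The $n$-th term of $z_n$ is $\cos K_nx_1+\cos K_nx_2$.
For large $n$ and $l\ne n$ we have $\rho_n\min(16^l,K_n)\le4^l/2$, so the $l$-th term has norm at most $\epsilon16^{3l}e^{-4^l/2}$.
By dominated convergence, the sum of these other terms tends to zero.
The probe is therefore full, and all the conclusions of case (B) hold.

Taking the Fourier coefficients of \eqref{e:tail} at $K_ne_a$ and $K_ne_a+k$ gives, for $a=1,2$ and $k\ne0$,
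\[
(e_a\cdot\K w_T)_k=\lim_{n\to\infty}\ i\kappa K_n\,\frac{(w_T)_{K_ne_a+k}}{(w_T)_{K_ne_a}}\qquad\text{almost surely.}
\]
Thus every Fourier mode of the velocity, including the modes that the noise drives directly, is a limit of ratios of high modes of the same snapshot.

\end{document}
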